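# A Square-Root Law for Optimal Consumption with a Weak Reference to Past Spending Maximum

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies infinite-horizon consumption when utility refers, with a small weight $\lambda$, to the running maximum of past spending. The reference may be additive or multiplicative, and the market may be incomplete. We assume that the problem without reference (Merton's problem) has been solved, that savings can be reinvested at its marginal prices, and that certain curvature, annuity and moment bounds hold. Up to $O(\lambda^2)$, it is then optimal to cap Merton's consumption by an increasing process and reinvest the savings. The cap solves a problem with no portfolio and no budget constraint. If Merton's plan is driven by a nondegenerate Itô process with bounded coefficients, capping gains a term of order $\lambda^{3/2}$. Under a regularity condition, which we verify for Lipschitz diffusions, we compute this term and prove that every nearly optimal plan lowers its peaks by an explicit multiple of $\sqrt\lambda$. In Lévy models with exponential or power utility, a Wiener–Hopf factor gives the depth of the cap, which lies between the orders $\lambda$ and $\sqrt\lambda$.

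## 1 Introduction

In the problem of Merton [17], consumption responds to every shock. One way to obtain smoother spending is to let utility depend on the highest past consumption $H$. Guasoni et al. [10] evaluate the ratio $c/H^\lambda$, and Deng et al. [9] evaluate the difference $c-\lambda H$. Li et al. [15] add loss aversion, and Liang et al. [16] add a drawdown constraint.

These papers raise the peak as soon as this pays at the current instant. Kim and Wong [14] recently showed that this rule is not optimal, and obtained the solution by singular control and optimal stopping. Jeon [12] treats a related model with two spending standards. All of these works concern a Black–Scholes market, where the state price density is unique and Markov.

Spending rules are also needed when income cannot be insured, volatility cannot be hedged, or prices jump. Deng et al. [9] already name the main obstacle to a martingale approach, which is the difficulty of guessing the dual process. In an incomplete market this process depends on the preference itself. Abstract duality theorems exist for linear habits (Yu [22]), for Hindy–Huang–Kreps utility (Bank and Kauppila [2]) and for ratchet and drawdown constraints (Tanana [21]). They do not give a spending rule for the present preferences.

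Our contribution is such a rule when the reference is weak. It rests on the fact that the dual process of Merton's problem is accurate enough. Under the assumptions of Section 2 we prove three results.

1. Up to $O(\lambda^2)$, the optimal plan is Merton's plan under an increasing cap, with the savings reinvested (Theorem 3.1). Completeness, continuity and the Markov property are not required.

2. For bounded, nondegenerate and regular Itô dynamics, the cap lies below Merton's peaks by
$$\sigma_t\sqrt{\lambda N_t/\Gamma_t}.$$
Here $\sigma$ is the volatility of Merton's consumption (of its logarithm in the multiplicative model), $\Gamma$ is risk aversion, and $N$ is the marginal value of a barrier annuity. The value has an explicit term of order $\lambda^{3/2}$, and every plan that attains this term follows the cap asymptotically (Theorem 3.4).

3. In Lévy models with exponential or power utility, the square root is the largest possible order, and every exponent between $1/2$ and $1$ occurs (Theorem 3.7).

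The second result is a counterpart of the cube-root law for small transaction costs, for which see Janeček and Shreve [11], Soner and Touzi [20], and Kallsen and Muhle-Karbe [13]. From that literature we take the idea of expressing the correction through the frictionless optimizer. The mechanism is different here, because a local cost is balanced against a benefit earned during rare, long declines in consumption. We also use the classical decomposition of a monotone control problem into stopping problems, as in Baldursson and Karatzas [1] and in [14].

Section 2 sets up the model, Section 3 states the results, and Section 4 gives examples. The main proofs are in Section 5. Appendix A treats Lévy models, and Appendix B verifies the regularity condition.

## 2 Market Model and Problem Formulation

We work on a filtered probability space satisfying the usual conditions, with $\mathcal F_0$ trivial. Conditional expectation at a stopping time $S$ is written $\mathbb E_S$. Discounted quantities are zero at time $\infty$.

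The investor receives income $I$, earns interest $r$, and trades assets whose excess returns $\mathcal R$ form a semimartingale. Her wealth satisfies
$$d\mathcal X_t=(r_t\mathcal X_t+I_t-c_t)\,dt+\pi_t\cdot d\mathcal R_t .$$
We write consumption as $c=\psi(a)$ with $a\ge\underline a$, where $\underline a\in[-\infty,\infty)$. Let $\mathcal A$ be the set of progressive real processes $a\geq\underline a$, locally bounded above, that can be financed from the initial wealth under the solvency rule of the model. We use only the properties of $\mathcal A$ listed in Assumptions 2.2 and 2.3.

Fix $\rho>0$ and $h\ge\max(\underline a,0)$. The problem is
$$u(\lambda)=\sup_{a\in\mathcal A}J_\lambda(a),\qquad J_\lambda(a)=\mathbb E\int_0^\infty e^{-\rho t}U(a_t-\lambda H_t)\,dt,\qquad H_t=h\vee\sup_{s\le t}a_s .$$
Throughout, $L\ge1$ is a fixed constant.

**Assumption 2.1.** The functions $U,\psi\in C^2(\mathbb R)$ have positive derivatives, and
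$$0\le-\frac{U''}{U'}\le L,\qquad 0\le\frac{\psi''}{\psi'}\le L,\qquad \Gamma:=-\frac{U''}{U'}+\frac{\psi''}{\psi'}\ge\frac1L .$$

The choice $\psi(a)=a$ gives the additive reference of [9], and $\Gamma$ is then absolute risk aversion. The choice $\psi(a)=e^a$, $U(a)=\tilde U(e^a)$ gives the multiplicative reference of [10]. In that case $\Gamma\geq1$ is the relative risk aversion of $\tilde U$, and $h\ge0$ is a choice of monetary unit when $\tilde U$ is a power or a logarithm.

For a càdlàg adapted process $\xi$, set
$$a^0_t=\xi_t\vee\underline a,\qquad H^0_t=h\vee\sup_{s\le t}\xi_s,\qquad Z_t=e^{-\rho t}\frac{U'(\xi_t)}{\psi'(\xi_t)},\qquad m_t=e^{-\rho t}U'(a^0_t),$$
and write $\mathbb M[f]=\mathbb E\int_0^\infty m_tf_t\,dt$.

**Assumption 2.2 (Merton's solution).** There is such a process $\xi$ with the following properties.

(a) We have $a^0\in\mathcal A$ and $\mathbb E\int_0^\infty e^{-\rho t}|U(a^0_t)|\,dt<\infty$. For all $a\in\mathcal A$, the process $Z\psi(a)$ is $dt\otimes\mathbb P$-integrable and $\mathbb E\int_0^\infty Z\psi(a)\,dt\le\mathbb E\int_0^\infty Z\psi(a^0)\,dt$.

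(b) We have $\mathbb M[e^{\iota H^0}]<\infty$ for some $\iota>0$, and for all stopping times $S$,
$$\mathbb E_S\int_S^\infty m_t\,dt\le Lm_S.\tag{2.1}$$

Part (a) is the first-order condition for $\lambda=0$. By concavity it gives $u(0)=J_0(a^0)$, and it makes $J_\lambda$ well defined in $[-\infty,\infty)$.

A *cap* is an adapted, nondecreasing, right-continuous real process $K\ge h$. Nondecreasing processes are identified with their right-continuous versions, which changes no $dt$-integral.

**Assumption 2.3 (Reinvestment).** There is a fund with progressive payout rate $q\ge0$ and price $X>0$ such that:

(a) $Z_tX_t=\mathbb E_t\int_t^\infty Z_sq_s\,ds$, and $q=0$ on $\{\xi<\underline a\}$;

(b) $q\le L(1+H^0)\psi'(a^0)$, and $X\ge\psi'(a^0)/L$ on $\{\xi\ge h\}$;

(c) for each cap $K$, the set $\mathcal A$ contains every progressive $a$ with $0\le\psi(a)-\psi(a^0\wedge K)\le\theta q$, where
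$$\theta_t=\int_0^t\frac{\psi(a^0_s)-\psi(a^0_s\wedge K_s)}{X_s}\,ds.$$

Part (c) says that the money saved by a cap can buy $\theta$ units of the fund.

**Remark 2.4.** Without income, the natural fund is Merton's own portfolio, with $q=\psi(a^0)$ and $X$ the optimal wealth. Part (c) then holds because $(1+\theta)X$ finances $\psi(a^0\wedge K)+\theta q$. In the multiplicative model, (2.1) and part (b) then say that Merton's wealth–consumption ratio lies in $[1/L,L]$.

With $T_\ell=\inf\{t:\xi_t\ge\ell\}$, the bound (2.1) gives
$$\mathbb M[1_{\{H^0>\ell\}}]\le Lw(\ell),\qquad w(\ell):=U'(\ell)\,\mathbb E e^{-\rho T_\ell},\qquad \ell\geq h .$$
The exponential moment in Assumption 2.2(b) is therefore automatic when $w$ decays exponentially. This is the case if $\inf(-U''/U')>0$. It is also the case under Assumption 3.2 below, since $e^{\iota\xi_t-\rho t}$ is then a supermartingale for small $\iota$.

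## 3 Main Results

Assumptions 2.1–2.3 are in force from now on. All limits are taken as $\lambda\downarrow0$, and all estimates are for small $\lambda$. The constant $C$ may change from line to line but does not depend on $\lambda$. We write $f\asymp g$ for $f/C\le g\le Cf$.

### 3.1 Reduction to a capping problem

For $\ell,k\ge h$, define
$$g_t(\ell)=\Big(\frac{U'(\ell)}{U'(\xi_t)}-\frac{\psi'(\ell)}{\psi'(\xi_t)}\Big)^+,\qquad D_t(k)=\int_k^\infty g_t(\ell)\,d\ell .$$
Thus $D_t(k)$ is the utility lost by capping at $k$, net of the value of the money saved. It vanishes if $k\ge\xi_t$. Set
$$\mathcal G_\lambda(K)=\mathbb M\big[\lambda(H^0-K)-D(K)\big],\qquad \mathcal G(\lambda)=\sup_{K\text{ cap}}\mathcal G_\lambda(K),\qquad u_1(\lambda)=u(0)-\lambda\mathbb M[H^0].$$
To a cap $K$ we associate the plan
$$a[K]=a^0\wedge K+\tilde p,\qquad \tilde p=\frac{p}{1+Lp},\qquad p=\frac{\theta q}{\psi'(a^0)} .$$
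It belongs to $\mathcal A$, because $\psi(a[K])-\psi(a^0\wedge K)\le\psi'(a^0)(e^{L\tilde p}-1)/L\le\theta q$.

**Theorem 3.1.** *We have*
$$J_\lambda(a^0)=u_1(\lambda)+O(\lambda^2),\qquad u(\lambda)=u_1(\lambda)+\mathcal G(\lambda)+O(\lambda^2).$$
*The supremum $\mathcal G(\lambda)$ is attained, and every maximizer $K$ satisfies $J_\lambda(a[K])\ge u(\lambda)-C\lambda^2$. If $\mathbb M[1_{\{\xi=H^0\}}]=0<\mathbb M[1_{\{H^0>h\}}]$, then $\mathcal G(\lambda)/\lambda^2\to\infty$.*

So if Merton's plan sets records but spends no time at them, capping and reinvesting capture asymptotically the entire gain from adapting to the reference.

### 3.2 Heuristic solution and the square-root law

**Assumption 3.2.** We have $d\xi_t=b_t\,dt+\sigma_t\,dW_t$ for a Brownian motion $W$ and progressive coefficients with $|b|\le L$ and $1/L\le\sigma\le L$.

The filtration may be larger than that of $W$. For a stopping time $S$ and an $\mathcal F_S$-measurable $x\ge0$, let
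$$A_S(x)=\frac1{m_S}\mathbb E_S\int_S^{S(x)}m_t\,dt,\qquad S(x)=\inf\{t\ge S:\xi_t\ge\xi_S+x\}.$$
This is the value, in units of marginal utility, of an annuity that stops once $\xi$ has risen by $x$.

**Assumption 3.3.** The process $\sigma$ is continuous. There are a bounded, strictly positive, continuous adapted process $N$ and a nondecreasing function $\omega$ with $\omega(0+)=0$ such that
$$|A_S(x)-N_Sx|\le x\,\omega(x)\quad\text{on }\{S<\infty\}$$
for all stopping times $S$ and all $\mathcal F_S$-measurable $x\in[0,1]$.

Suppose that $\xi$ reaches a new level $\ell$, and the investor refuses this level until $\xi$ reaches $\ell+x$. Her reference stays lower in the meantime, which is worth about $\lambda Nx$. She loses utility at a rate of about $\Gamma(\ell)(\xi-\ell)^+$, which by Itô's formula totals about $\Gamma(\ell)x^3/(3\sigma^2)$. The best choice is $x=\sqrt\lambda\,\delta$, where
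$$\delta_t=\sigma_t\sqrt{N_t/\Gamma(\xi_t)} .$$
This suggests the cap and the constant
$$K^\lambda_t=h\vee\sup_{s\le t}\big(\xi_s-\sqrt\lambda\,\delta_s\big),\qquad \Theta=\frac23\,\mathbb E\int_{(0,\infty)}m_tN_t\delta_t\,dH^0_t .$$

**Theorem 3.4 (Square-root law).** *Let Assumption 3.2 hold.*

*(i) We have $u(\lambda)-u_1(\lambda)\asymp\lambda^{3/2}$.*

*Suppose that Assumption 3.3 also holds.*

*(ii) We have $0<\Theta<\infty$ and*
$$u(\lambda)=u(0)-\lambda\mathbb M[H^0]+\Theta\lambda^{3/2}+o(\lambda^{3/2})=J_\lambda(a[K^\lambda])+o(\lambda^{3/2}).$$
*The cap $K^\lambda$ and its fund holding $\theta$ satisfy*
$$\mathbb M[H^0-K^\lambda]\sim\tfrac32\Theta\sqrt\lambda,\qquad \mathbb M\big[|a^0-a^0\wedge K^\lambda|^2\big]\asymp\lambda^{3/2},$$
$$\mathbb M[1_{\{\xi>K^\lambda\}}]\asymp\sqrt\lambda,\qquad \mathbb M[\theta^2]^{1/2}=O(\lambda).$$

*(iii) Let $a^\lambda\in\mathcal A$ be any plans with $J_\lambda(a^\lambda)\ge u(\lambda)-o(\lambda^{3/2})$, and let $H^\lambda$ be their reference processes. Then*
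$$\mathbb M\big[|H^\lambda-K^\lambda|\wedge1\big]=o(\sqrt\lambda),\qquad \mathbb M\big[|a^\lambda-a^0\wedge K^\lambda|^2\wedge1\big]=o(\lambda^{3/2}).$$

The errors in (iii) are negligible against the distances from Merton's plan in (ii). In particular, the law describes exact optimizers whenever they exist. Both the depth of the cap and the time during which it binds are of order $\sqrt\lambda$, while the added fund holding is $O(\lambda)$.

Assumption 3.3 requires no ellipticity in the factors, as the next result shows. Its proof is in Appendix B.

**Proposition 3.5.** *Let $\xi$ be the first coordinate of a diffusion in $\mathbb R^n$ with bounded Lipschitz coefficients. Suppose that $\sigma\ge1/L$ and that (2.1) holds from every starting point. Then Assumption 3.3 holds.*

**Corollary 3.6.** *In the model of [9] with positive initial wealth, let $c^\dagger$ be the strategy in the verification theorem of [9]. Then $J_\lambda(c^\dagger)\le J_\lambda(a^0)+O(\lambda^2)$. Hence $u(\lambda)-J_\lambda(c^\dagger)\ge(\Theta+o(1))\lambda^{3/2}$.*

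### 3.3 Lévy models

Suppose that $\underline a=-\infty$, $U'(a)=e^{-\beta a}$ and $\psi'(a)=e^{\nu a}$, so that $\Gamma=\beta+\nu$. Suppose also that $\xi-\xi_0$ is a Lévy process for the given filtration. Put
$$\bar\xi_t=\sup_{s\le t}\xi_s,\qquad \Pi(x)=\mathbb M[1_{\{\bar\xi-\xi\le x\}}]/\mathbb M[1],\qquad \hat g(x)=(e^{\beta x}-e^{-\nu x})^+ .$$

**Theorem 3.7.** *In this setting, the equation $\int\hat g(\Delta-x)\,\Pi(dx)=\lambda$ has a unique root $\Delta(\lambda)>0$. The cap $h\vee(\bar\xi-\Delta(\lambda))$ maximizes $\mathcal G_\lambda$, and*
$$u(\lambda)=u_1(\lambda)+\big(\mathbb M[1_{\{H^0>h\}}]+o(1)\big)\int_0^\lambda\Delta(s)\,ds+O(\lambda^2).$$
*We always have $\lambda/C\le\Delta(\lambda)\le C\sqrt\lambda$, and $\Delta(\lambda)=O(\lambda)$ if and only if $\Pi(0)>0$. If $\xi$ has no upward jumps and $\ln\mathbb Ee^{s(\xi_1-\xi_0)}\sim ks^\alpha$ as $s\to\infty$, with $k>0$ and $1<\alpha\le2$, then $\Delta(\lambda)\asymp\lambda^{1/\alpha}$.*

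### 3.4 Comparison with Some Related Works

In [9], consumption stays at its peak while log marginal value moves over an interval of length $-\ln(1-\lambda)\sim\lambda$. That this rule is not optimal is due to Kim and Wong [14]. Corollary 3.6 adds that, up to $O(\lambda^2)$, it does no better than ignoring the reference.

The solution in [14] is exact for fixed $\lambda$ but concerns the Black–Scholes market. Our results are asymptotic but allow incompleteness, income and jumps. They do not cover unbounded volatility in Theorem 3.4, an additive reference with a utility that is finite only on a half-line, or the undiscounted case of [10].

## 4 Examples and Numerical Illustration

**Example 4.1 (The model of [9]).** Let $\psi(a)=a$, $\underline a=0$, $U(a)=-e^{-\beta a}/\beta$ and $\rho=r$. The market is Black–Scholes with Sharpe ratio $\kappa>0$, and wealth must stay nonnegative. As in Cox and Huang [8], Assumption 2.2(a) holds with
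$$\xi_t=\xi_0+\beta^{-1}\big(\tfrac12\kappa^2t+\kappa W_t\big),$$
where the budget fixes $\xi_0$. Since $m_t=\min(e^{-rt},Z_t)$, the bound (2.1) holds. Merton's wealth is a positive increasing function of $\xi$, so the fund of Remark 2.4 satisfies Assumption 2.3. Proposition 3.5 applies.

Let $r_1=\frac12(1+\sqrt{1+8r/\kappa^2})$. On $\{\xi_t\ge0\}$, the Green function of Brownian motion with drift gives
$$N_t=\frac{2\beta^2}{\kappa^2}\int_0^\infty e^{-\beta r_1y+\beta(y\wedge\xi_t)}\,dy,\qquad \delta_t^2=\frac{2}{\beta^2(r_1-1)}\Big(1-\frac{e^{-\beta(r_1-1)\xi_t}}{r_1}\Big).$$
For large $\xi_t$, the predicted length of the interval described in Section 3.4 is $\beta\delta\sqrt\lambda\approx\sqrt{2\lambda/(r_1-1)}$.

As a check we use [14, Corollary 3.6], which imposes $c\ge\lambda H$ in place of $c\geq0$. There the length is $-\ln k$, where $k\in(0,1)$ solves $(1-\lambda)(k^{r_1}+r_1-1)=r_1k$. The table uses the parameters $r=0.05$ and $\kappa=0.2$ of [9].

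| $\lambda$ | 0.01 | 0.05 | 0.1 | 0.2 | 0.5 |
|---|---|---|---|---|---|
| Exact length, from [14] | 0.132 | 0.303 | 0.439 | 0.655 | 1.260 |
| Square-root law | 0.131 | 0.294 | 0.416 | 0.588 | 0.929 |
| Rule of [9] | 0.010 | 0.051 | 0.105 | 0.223 | 0.693 |

**Example 4.2 (Uninsurable income).** Following Caballero [7], take the same utility with $\underline a=-\infty$, and let the only asset be a bond with constant rate $r>0$. Income $I$ is a Lévy process with $\mathbb Ee^{sI_1}<\infty$ for $s$ near $-\beta$. The rule $c=r\mathcal X+I+k$ gives $\xi_t=r\mathcal X_0+k+I_t-rkt$. Choose the constant $k$ so that $e^{rt}Z_t$ is a martingale.

Call a plan solvent if $Zc$ is integrable and $\liminf_{t\to\infty}\mathbb E[Z_t\mathcal X_t]\ge0$. The identity $\mathbb E[Z_t\mathcal X_t]=Z_0\mathcal X_0+\mathbb E\int_0^tZ(I-c)\,ds$ gives Assumption 2.2(a). Since $m=Z$, the bound (2.1) holds. The fund is a perpetuity, with $q=1$ and $X=1/r$. Thus Theorem 3.7 applies. Brownian income gives the exponent $1/2$, downward tempered stable income of index $\alpha\in(1,2)$ gives $1/\alpha$, and increasing $\xi$ gives $1$.

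**Example 4.3 (Unhedgeable factors).** Take the multiplicative reference with logarithmic utility, in a Brownian market with no income and nonnegative wealth. There may be fewer assets than Brownian motions. Let $r$ and the minimal market price of risk $\kappa$ be bounded Lipschitz functions of a diffusion with bounded Lipschitz coefficients, and let $|\kappa|\ge1/L$.

Merton's investor consumes $\rho\mathcal X$. Hence $m_t=e^{-\rho t}$, and $\xi$ has drift $r-\rho+|\kappa|^2/2$ and volatility $|\kappa|$. All assumptions hold by Remark 2.4 and Proposition 3.5. Peaks of log consumption are lowered by $|\kappa_t|\sqrt{\lambda N_t}$.

## 5 Proofs of Main Results

### 5.1 Proof of Theorem 3.1

For $a\ge\underline a$, let
$$\Lambda_t(a)=\frac{e^{-\rho t}\big(U(a^0_t)-U(a)\big)+Z_t\big(\psi(a)-\psi(a^0_t)\big)}{m_t}.$$
Since $U'/\psi'$ decreases, $Z\psi'(a^0)\ge m$, with equality on $\{\xi\ge\underline a\}$. Hence $\Lambda$ is convex and has its minimum $0$ at $a^0$. Moreover $\Lambda''\ge e^{-2L}/L$ within distance $2$ of $a^0$, and $\Lambda(a^0\wedge k)=D(k)$ for $k\ge h$.

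The increments of a convex function grow with the distance from its minimum. So there is a constant $c_0>0$ such that
$$\Lambda(a)\ge D(k)+2c_0\big(|a-a^0\wedge k|^2\wedge1\big)\qquad\text{for }\underline a\le a\le k,\ k\geq h.\tag{5.1}$$
Next, $a^0\wedge\frac{k+k'}2$ is at least the average of $a^0\wedge k$ and $a^0\wedge k'$. After reducing $c_0$, convexity therefore gives
$$D(k)+D(k')-2D\big(\tfrac{k+k'}2\big)\ge c_0\big(|a^0\wedge k-a^0\wedge k'|^2\wedge1\big)\qquad\text{if }k,k'\geq h,\ \xi-k'\le1.\tag{5.2}$$
Finally, $g(k)\asymp\xi-k$ and $D(k)\asymp(\xi-k)^2$, uniformly on $\{0\le\xi-k\le1\}$.

**Lemma 5.1.** *Let $a\in\mathcal A$ have reference process $H$, and put $K=H\wedge(H^0+1)$. Then, with $C$ independent of $a$,*
$$J_\lambda(a)\le u_1(\lambda)+\mathcal G_\lambda(K)-c_0\,\mathbb M\big[|a-a^0\wedge K|^2\wedge1\big]+C\lambda^2 .$$

*Proof.* Put $x=|a-a^0\wedge K|\wedge1$. Note that $a^0\wedge K=a^0\wedge H$ and $D(K)=D(H)$. If $a\le a^0$, then $U'(a)\ge U'(a^0)$. If $a>a^0$, then $a^0\wedge K=a^0$. In both cases $U'(a)\ge U'(a^0)(1-Lx)$.

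Monotonicity and concavity give $U(a-\lambda H)\le U(a)-\lambda KU'(a)$. Using $K\geq0$ and (5.1) with $k=H$, we obtain
$$e^{-\rho t}U(a-\lambda H)\le e^{-\rho t}U(a^0)+Z\big(\psi(a)-\psi(a^0)\big)-m\big(D(K)+\lambda K+2c_0x^2-\lambda LKx\big).$$
Now $\lambda LKx\le c_0x^2+C\lambda^2(1+H^0)^2$. Integrate and use Assumption 2.2. ∎

**Lemma 5.2.** *Let $K\le H^0$ be a cap such that*
$$\mathbb M[g(K)\zeta]\le C_0\lambda\,\mathbb M[\zeta]\quad\text{for all adapted nondecreasing }\zeta\ge0.\tag{5.3}$$
*Then $\mathbb M[\theta^2]\le C\lambda^2$ and $J_\lambda(a[K])\ge u_1(\lambda)+\mathcal G_\lambda(K)-C\lambda^2$. The constant $C$ depends on $K$ only through $C_0$.*

*Proof.* Write $a=a[K]$, $\hat a=a^0\wedge K$, $s=\psi(a^0)-\psi(\hat a)$ and $G_t=\int_0^tg_v(K_v)\,dv$.

*Step 1: the savings are small.* For $\ell<\xi$ we have $U'(\ell)/U'(\xi)\ge1\ge\psi'(\ell)/\psi'(\xi)$. Hence $-\partial_\ell g(\ell)\ge\Gamma(\ell)\psi'(\ell)/\psi'(\xi)$. Integration over $[K,\xi]$ gives $s\le L\psi'(\xi)g(K)$. By Assumption 2.3(b),
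$$\theta\le L^2G,\qquad p\le\bar p:=L^3(1+H^0)G,$$
and $\bar p$ is nondecreasing. By Tonelli's theorem, (2.1) and (5.3),
$$\mathbb M[G^n]=n\,\mathbb E\int_0^\infty g_t(K_t)G_t^{n-1}\int_t^\infty m_v\,dv\,dt\le nL\,\mathbb M[g(K)G^{n-1}]\le nLC_0\lambda\,\mathbb M[G^{n-1}].$$
Thus $\mathbb M[G^4]\le C\lambda^4$. The Cauchy–Schwarz inequality gives $\mathbb M[\theta^2+\bar p^2]\le C\lambda^2$.

*Step 2: reinvestment recovers their value.* By concavity,
$$U(a)-U(\hat a)\ge U(a^0+\tilde p)-U(a^0)\ge U'(a^0)(p-2Lp^2).$$
Also $e^{-\rho t}(U(a^0)-U(\hat a))=mD(K)+Zs$. Assumption 2.3(a) and Tonelli's theorem give
$$\mathbb M[p]=\mathbb E\int_0^\infty Z\theta q\,dt=\mathbb E\int_0^\infty Zs\,dt<\infty.$$
Therefore $J_0(a)\ge u(0)-\mathbb M[D(K)]-C\lambda^2$.

*Step 3: the reference.* The reference process of $a$ is at most $\bar K=K+\bar p\wedge1$. Also $U'(a)\le U'(\hat a)\le U'(a^0)(1+g(K))$. With $\zeta=\bar Ke^{L\lambda\bar K}$, it follows from (5.3) that
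$$J_0(a)-J_\lambda(a)\le\lambda\,\mathbb M[(1+g(K))\zeta]\le\lambda(1+C_0\lambda)\,\mathbb M[\zeta].$$
Since $\zeta\le K+\bar p+L\lambda(1+H^0)^2e^{L\lambda(1+H^0)}$, the right side is at most $\lambda\mathbb M[K]+C\lambda^2$. Combine this with Step 2. ∎

*Proof of Theorem 3.1.* For every cap,
$$\mathcal G_\lambda(K)=\mathcal G_\lambda(K\wedge H^0)-\lambda\mathbb M[(K-H^0)^+].\tag{5.4}$$
The caps $K\le H^0$ form a bounded convex subset of $L^2(m\,dt\otimes\mathbb P)$. It is closed, as one sees by taking the lower limit of an almost everywhere convergent subsequence. On this set $\mathcal G_\lambda$ is concave, and it is upper semicontinuous by Fatou's lemma. So a maximizer exists, and by (5.4) every maximizer satisfies $K\le H^0$.

Compare a maximizer $K$ with $K+\eta\zeta$, where $\mathbb M[\zeta]<\infty$, and let $\eta\downarrow0$. Fatou's lemma yields (5.3) with $C_0=1$. The two lemmas now give the assertions on $u(\lambda)$ and $a[K]$. Applied to $a[H^0]=a^0$, they give the assertion on $J_\lambda(a^0)$.

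For the last claim, the cap $h\vee(H^0-n\lambda)$ shows that
$$\mathcal G(\lambda)/\lambda^2\ge n\,\mathbb M[1_{\{H^0>h+n\lambda\}}]-Cn^2\,\mathbb M[1_{\{H^0-\xi<n\lambda\}}].$$
Let $\lambda\to0$ and then $n\to\infty$. ∎

### 5.2 Proofs of Theorem 3.4 and Corollary 3.6

Put $\varepsilon=\sqrt\lambda$. For $\ell>h$ and a stopping time $\tau\ge T_\ell$, define
$$v_\lambda(\ell,\tau)=\varepsilon^{-3}\,\mathbb E\int_{T_\ell}^\tau m_t\big(\lambda-g_t(\ell)\big)\,dt .$$
For a cap $K\le H^0$, let $\tau_\ell=\inf\{t:K_t\ge\ell\}$. Then $\tau_\ell\geq T_\ell$, and Tonelli's theorem gives
$$\varepsilon^{-3}\mathcal G_\lambda(K)=\int_h^\infty v_\lambda(\ell,\tau_\ell)\,d\ell.\tag{5.5}$$

When $\ell$ is fixed, we write $Y=\xi-\ell$. Directly from the definitions,
$$m_tg_t(\ell)=e^{-\rho t}U'(\ell)\Big(1-\exp\Big(-\int_\ell^{\ell+Y_t^+}\Gamma\Big)\Big).\tag{5.6}$$
Let $x>0$ be small, and let $T_\ell\le\tau_1\le\tau_2\le T_{\ell+x}$ be stopping times. Between them, the drift of $e^{-\rho t}(Y^+)^3/3$ is $e^{-\rho t}\sigma^2Y^+(1+O(x))$. Hence, uniformly in $\ell$ and the stopping times,
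$$\mathbb E_{\tau_1}\int_{\tau_1}^{\tau_2}e^{-\rho t}\sigma_t^2Y_t^+\,dt=\frac{1+O(x)}3\,\mathbb E_{\tau_1}\Big[e^{-\rho t}(Y_t^+)^3\Big]_{t=\tau_1}^{t=\tau_2}.\tag{5.7}$$
In particular,
$$\mathbb E\int_{T_\ell}^{T_{\ell+x}}m_tg_t(\ell)\,dt\le Cx^3w(\ell).\tag{5.8}$$
The function $w$ is integrable on $[h,\infty)$ by Remark 2.4.

The next lemma shows that waiting beyond a fixed multiple of $\varepsilon$ never pays.

**Lemma 5.3.** *For every sufficiently large $M$ there is a constant $C$ such that, for all small $\lambda$, all $\ell>h$, and all stopping times $S\le\tau$ with $\xi_S\ge\ell$ on $\{S<\infty\}$,*
$$\mathbb E\int_S^\tau m_t\big(2\lambda-g_t(\ell)\big)\,dt\le C\varepsilon^3\,U'(\ell)\,\mathbb E\big[e^{-\rho S}1_{\{\xi_S<\ell+M\varepsilon\}}\big].$$

*Proof.* Divide both sides by $U'(\ell)$. By (5.6), while $Y\ge-1$ the integrand is then at most $e^{-\rho t}\phi(Y_t)$, where
$$\phi(y)=2e^L\lambda-\frac{y^+\wedge1}{2L}.$$
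Let $\gamma=2L^2(L+1)$, $k=2Le^{L+2\gamma}$ and $M\ge1+2L^3k$. Define $f\ge0$ on $[-1,\infty)$ by $f=0$ on $[M\varepsilon,\infty)$ and
$$-f'(y)=k\lambda e^{\gamma(y-\varepsilon)}\ \text{ on }[-1,\varepsilon],\qquad -f'(y)=k\lambda\frac{M\varepsilon-y}{(M-1)\varepsilon}\ \text{ on }[\varepsilon,M\varepsilon].$$
The derivative $f'$ is Lipschitz. The expression $\frac12\sigma^2f''+bf'$ is at most $-2Le^L\lambda$ on the first interval, and at most $\varepsilon/(4L)+Lk\lambda$ on the second. For small $\lambda$ we thus have
$$\tfrac12\sigma^2f''+bf'-\rho f+\phi\le0\ \text{ a.e. on }[-1,\infty),\qquad f(-1)-f(0)\ge2Le^L\lambda .$$

Let $S_0=S$. Let $S_j'$ be the first time after $S_j$ at which $Y=-1$, and $S_{j+1}$ the next time at which $Y=0$. For any of these times $R$, put $F(R)=\mathbb E[e^{-\rho R}f(Y_R)1_{\{R<\tau\}}]$.

By Itô's formula, the interval $[S_j\wedge\tau,S_j'\wedge\tau]$ contributes at most $F(S_j)-F(S_j')$. By (2.1), the interval $[S_j'\wedge\tau,S_{j+1}\wedge\tau]$ contributes at most
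$$2Le^L\lambda\,\mathbb E\big[e^{-\rho S_j'}1_{\{S_j'<\tau\}}\big]\le F(S_j')-F(S_{j+1}).$$
The integrand is absolutely integrable and $S_j\to\infty$, so the total is at most $F(S)$. Finally, $f(y)\le kM\varepsilon^31_{\{y<M\varepsilon\}}$ for $y\ge0$. ∎

*Proof of Theorem 3.4(i).* Lemma 5.3 with $S=T_\ell$ gives
$$v_\lambda(\ell,\tau)\le Cw(\ell).\tag{5.9}$$
By (5.5), $\mathcal G(\lambda)\le C\varepsilon^3$.

For the lower bound, let $\ell>H_0^0$, $T=T_\ell$ and $0<x\le1$. On $[T,T_{\ell+x}]$ we have $m_t\ge e^{-L-\rho(t-T)}m_T$. Itô's formula for $e^{-\rho t}(1-e^{Y_t-x})$ on this interval gives $1-e^{-x}\le CA_T(x)$.

Now take the cap $h\vee(H^0-\eta\varepsilon)$. By (5.8),
$$v_\lambda(\ell,\tau_\ell)\ge(\eta/C-C\eta^3)\,w(\ell)\qquad\text{for }\ell>H^0_0 .$$
The remaining levels contribute only on an interval of length at most $\eta\varepsilon$, where $v_\lambda\ge-C$. Since $w>0$, a small fixed $\eta$ gives $\mathcal G(\lambda)\ge\varepsilon^3/C$. Apply Theorem 3.1. ∎

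From now on Assumption 3.3 holds. Fix $M\ge\sup\delta$ as in Lemma 5.3. Put $S_\ell=T_{\ell+M\varepsilon}$ and
$$v(\ell)=\tfrac23\,\mathbb E[(mN\delta)_{T_\ell}]\,1_{\{\ell>H^0_0\}}.$$
A change of variables gives $\int_h^\infty v\,d\ell=\Theta$. Since $0<v\le Cw$ on $(H_0^0,\infty)$, we have $0<\Theta<\infty$.

**Lemma 5.4.** *Fix $\ell>H^0_0$, and write $T=T_\ell$ and $S=S_\ell$. Let $\tau\in[T,S]$ be stopping times that may depend on $\lambda$. Put $P_\tau=\mathbb E_\tau\int_\tau^Sm\,dt$ and $y=Y_\tau^+/\varepsilon$, with $y=0$ on $\{\tau=\infty\}$. There are random variables $Q\ge0$, vanishing outside $\{\tau<\infty,\,Y_\tau<0\}$, such that*
$$P_\tau/\varepsilon-m_TN_T(M-y)-Q\to0\quad\text{in }L^1,\tag{5.10}$$
$$v_\lambda(\ell,\tau)=v(\ell)-\mathbb E\Big[\frac{m_T\Gamma(\ell)}{3\sigma_T^2}(y-\delta_T)^2(y+2\delta_T)\Big]-\mathbb EQ+o(1).\tag{5.11}$$

*Proof.* By Assumption 3.2 and the law of the iterated logarithm, $S\downarrow T$ on $\{T<\infty\}$. We have $P_\tau=m_\tau A_\tau(M\varepsilon-Y_\tau)$. Define
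$$\varepsilon Q=P_\tau-(m_\tau\wedge m_T)\,A_\tau\big(\varepsilon(M-y)\big).$$
This is nonnegative because $A_\tau$ is nondecreasing. It is zero when $Y_\tau\ge0$, since then $m_\tau\le m_T$. As $m_T\le U'(\ell)$, Assumption 3.3 and bounded convergence give (5.10). Subtracting (5.10) from its special case $\tau=T$ yields
$$\varepsilon^{-1}\mathbb E\int_T^\tau m\,dt=\mathbb E[m_TN_Ty]-\mathbb EQ+o(1).\tag{5.12}$$

For the cost, let $\mu(dt)=\varepsilon^{-3}e^{-\rho t}\sigma_t^2Y_t^+\,dt$. By (5.6),
$$\varepsilon^{-3}\mathbb E\int_T^\tau mg(\ell)\,dt=(1+o(1))\,U'(\ell)\Gamma(\ell)\,\mathbb E\int_T^\tau\sigma_t^{-2}\mu(dt).$$
Given $\eta>0$, let $R$ be the first time after $T$ at which $|\sigma_t^{-2}-\sigma_T^{-2}|\ge\eta$. Applying (5.7) at $T$ and at $R\wedge S$ gives
$$\mathbb E\int_T^S|\sigma_t^{-2}-\sigma_T^{-2}|\,\mu(dt)\le C\eta+C\,\mathbb P(R<S).$$
The last probability tends to zero by the continuity of $\sigma$. We may therefore replace $\sigma_t$ by $\sigma_T$. Another use of (5.7) shows that the cost equals
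$$\mathbb E\big[m_T\Gamma(\ell)y^3/(3\sigma_T^2)\big]+o(1).$$
Finally, $N_T=\Gamma(\ell)\delta_T^2/\sigma_T^2$ and $3\delta^2y-y^3=2\delta^3-(y-\delta)^2(y+2\delta)$. Together with (5.12), this gives (5.11). ∎

*Proof of Theorem 3.4(ii).*

*Step 1: the upper bound.* Take any caps $K\le H^0$, depending on $\lambda$, and put $\tau_\ell'=\tau_\ell\wedge S_\ell$. Lemma 5.3, applied on $[S_\ell,\tau_\ell\vee S_\ell]$, gives
$$v_\lambda(\ell,\tau_\ell)\le v_\lambda(\ell,\tau_\ell')-\varepsilon^{-1}\mathbb E\int_{\tau'_\ell}^{\tau_\ell}m\,dt.\tag{5.13}$$
For $\ell>H_0^0$, Lemma 5.4 gives $\limsup v_\lambda(\ell,\tau_\ell')\le v(\ell)$. For $h<\ell<H_0^0$ we eventually have $S_\ell=0$, so the same bound holds. By (5.5), (5.9) and Fatou's lemma, $\limsup\varepsilon^{-3}\mathcal G(\lambda)\le\Theta$.

*Step 2: the cap $K^\lambda$.* Its level times are $\tau^*_\ell=\inf\{t:Y_t\ge\varepsilon\delta_t\}$, and they lie in $[T_\ell,S_\ell]$. For these times $Q=0$, and $y\to\delta_{T_\ell}$ on $\{T_\ell<\infty\}$. Hence $v_\lambda(\ell,\tau_\ell^*)\to v(\ell)$ for almost every $\ell$. By (5.8) and (5.9) the convergence is dominated, so $\varepsilon^{-3}\mathcal G_\lambda(K^\lambda)\to\Theta$. Theorem 3.1 now gives the expansion of $u$.

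Assumption 3.3 also gives
$$\varepsilon^{-1}\mathbb E\int_{T_\ell}^{S_\ell}m\,dt\le Cw(\ell).\tag{5.14}$$
We can therefore integrate (5.12) over $\ell$ to obtain $\mathbb M[H^0-K^\lambda]\sim\frac32\Theta\varepsilon$. It follows that $\mathbb M[D(K^\lambda)]\sim\frac12\Theta\varepsilon^3$. Since $\xi-K^\lambda\le M\varepsilon$, we get $\mathbb M[|a^0-a^0\wedge K^\lambda|^2]\asymp\varepsilon^3$ and $\mathbb M[1_{\{\xi>K^\lambda\}}]\ge\varepsilon/C$.

*Step 3: $K^\lambda$ satisfies (5.3).* Let $E=\{H^0-\xi<M\varepsilon\}$. This set contains $\{\xi>K^\lambda\}$, and $g(K^\lambda)\le C\varepsilon1_E$. Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(x)=(x\wedge M\varepsilon)e^{-x}$. Both $\varphi$ and $\varphi'$ lie in $[0,M\varepsilon]$, and $\varphi''=e^{-x}1_{\{x<M\varepsilon\}}-\varphi'$.

Apply Itô's formula to $e^{-\rho t}\varphi(H^0_t-\xi_t)$. The $dH^0$ term vanishes because $\varphi'(0)=0$. For every stopping time $S$ we obtain
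$$\mathbb E_S\int_S^\infty e^{-\rho(t-S)}1_E\,dt\le C\varepsilon .$$
On $E\cap\{t\ge S\}$ we have $a_t^0\ge a_S^0-1$, and so $m_t\le e^{L-\rho(t-S)}m_S$. Jensen's inequality and Assumption 3.2 give $\mathbb E_S\int_S^{S+1}m\,dt\ge m_S/C$. Consequently,
$$\mathbb M[1_E1_{[S,\infty)}]\le C\varepsilon\,\mathbb M[1_{[S,\infty)}].$$
The case $S=0$ gives $\mathbb M[1_{\{\xi>K^\lambda\}}]\le C\varepsilon$. Taking $S=\inf\{t:\zeta_t>x\}$ and integrating over $x>0$ gives (5.3). Lemma 5.2 then yields the remaining assertions. ∎

*Proof of Theorem 3.4(iii).* Put $K=H^\lambda\wedge H^0$. Lemma 5.1, the identity (5.4) and Theorem 3.1 imply
$$\mathbb M\big[|a^\lambda-a^0\wedge K|^2\wedge1\big]=o(\varepsilon^3),\qquad \mathbb M\big[(H^\lambda-K)\wedge1\big]=o(\varepsilon),\qquad \mathcal G_\lambda(K)=\mathcal G(\lambda)+o(\varepsilon^3).$$
The average of $K$ and $K^\lambda$ is a cap. Hence (5.2) gives
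$$c_0\,\mathbb M\big[|a^0\wedge K-a^0\wedge K^\lambda|^2\wedge1\big]\le2\mathcal G(\lambda)-\mathcal G_\lambda(K)-\mathcal G_\lambda(K^\lambda)=o(\varepsilon^3).$$
This proves the claim on $a^\lambda$.

It remains to show that $\mathbb M[|K-K^\lambda|]=o(\varepsilon)$. In the notation of Steps 1 and 2,
$$\mathbb M[|K-K^\lambda|]\le\int_h^\infty\mathbb E\int_{\tau_\ell'}^{\tau_\ell}m\,dt\,d\ell+\int_h^\infty\mathbb E\Big|\int_{\tau_\ell'}^{\tau^*_\ell}m\,dt\Big|\,d\ell .$$
We know that $\int v_\lambda(\ell,\tau_\ell)\,d\ell\to\Theta$. Step 1 shows that $(v_\lambda(\ell,\tau_\ell')-v(\ell))^+\to0$ in $L^1(d\ell)$. By (5.13), the first term above is $o(\varepsilon)$, and $v_\lambda(\ell,\tau'_\ell)\to v(\ell)$ in $L^1(d\ell)$.

Any sequence $\lambda\to0$ has a subsequence along which the last convergence holds for almost every $\ell$. Fix such an $\ell>H^0_0$. For $\tau=\tau_\ell'$, (5.11) forces $\mathbb EQ\to0$, and $y\to\delta_T$ in probability on $\{T<\infty\}$. By (5.10), $P_{\tau_\ell'}/\varepsilon$ and $P_{\tau_\ell^*}/\varepsilon$ have the same limit in $L^1$. Therefore
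$$\mathbb E\Big|\int_{\tau_\ell'}^{\tau^*_\ell}m\,dt\Big|=\mathbb E\big[P_{\tau_\ell'\wedge\tau_\ell^*}-P_{\tau_\ell'\vee\tau_\ell^*}\big]\le\mathbb E|P_{\tau_\ell'}-P_{\tau_\ell^*}|=o(\varepsilon).$$
For $\ell<H^0_0$ the left side is eventually zero. Dominated convergence, justified by (5.14), shows that the second term is also $o(\varepsilon)$. ∎

*Proof of Corollary 3.6.* Use the notation of Example 4.1, and put $\bar\xi_t=\sup_{s\le t}\xi_s$. The strategy of [9] and its reference process are
$$c^\dagger=(\xi+k+\lambda H^\dagger)^+\wedge H^\dagger,\qquad H^\dagger=h\vee\frac{\bar\xi+k+\beta^{-1}\ln(1-\lambda)}{1-\lambda},$$
where the constant $k$ is fixed by $\mathbb E\int_0^\infty Z(c^\dagger-\xi^+)\,dt=0$. If $k<0$, then $H^\dagger\le H^0/(1-\lambda)$, and the budget equation gives
$$(|k|\wedge1)\,\mathbb E\int_0^\infty Z1_{\{\xi>1\}}\,dt\le\frac{\lambda}{1-\lambda}\,\mathbb E\int_0^\infty ZH^0\,dt<\infty .$$
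Thus $k\ge-C\lambda$, and so $H^\dagger\ge H^0-C\lambda$. The cap in Lemma 5.1 then satisfies $\mathcal G_\lambda(K)\le C\lambda^2$. Theorems 3.1 and 3.4 complete the proof. ∎

## Appendix A Proof of Theorem 3.7

The solution of the capping problem follows the first-order and Wiener–Hopf arguments of Bank and Riedel [3], Boyarchenko [6] and Riedel and Su [19].

By (2.1), $\mathbb Em_t=m_0e^{-\hat\rho t}$ for some $\hat\rho>0$. Under the probability $\mathbb M/\mathbb M[1]$, the path of $\xi$ up to time $t$ is an Esscher transform of $\xi$, run until an independent exponential time of rate $\hat\rho$. By the Wiener–Hopf factorization [4, Chapter VI], the drawdown $\bar\xi-\xi$ is then independent of $\bar\xi$ and has the law of $\xi_0-\inf\xi$.

Right-continuity of $\xi$ at time zero gives $\Pi(x)>0$ for all $x>0$. So the function
$$j(y)=\int\hat g(y-x)\,\Pi(dx)=\int_0^y\hat g'(y-x)\Pi(x)\,dx$$
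increases strictly and continuously from $0$ to $\infty$. Thus $\Delta=j^{-1}$ is well defined.

*Optimality.* Let $K^*=h\vee(\bar\xi-\Delta(\lambda))$, and note that $g(K^*)=\hat g(\xi-K^*)$ is bounded. For a stopping time $S$ and $t\ge S$, we have $K_t^*\ge\sup_{[S,t]}\xi-\Delta$. The strong Markov property gives
$$\mathbb M\big[(\lambda-g(K^*))1_{[S,\infty)}\big]\ge0,$$
with equality when $S=\inf\{t:K^*_t>\ell\}$ and $\ell>h$. Integrating over levels, we find that $\mathbb M[(\lambda-g(K^*))(K-h)]\ge0$ for every cap $K\le H^0$, with equality for $K^*$. By concavity,
$$\mathcal G_\lambda(K)-\mathcal G_\lambda(K^*)\le-\mathbb M\big[(\lambda-g(K^*))(K-K^*)\big]\le0 .$$

*The value.* Put $y=H^0-K^*=\Delta\wedge(\bar\xi-h)^+$. Then $(\xi-K^*)^+=(y-(\bar\xi-\xi))^+$. By independence,
$$\mathcal G(\lambda)=\mathbb M\Big[\int_0^y(\lambda-j(x))\,dx\Big].$$
The inner integral increases in $y\in[0,\Delta]$ from $0$ to $\int_0^\lambda\Delta(s)\,ds$. Hence $\mathcal G(\lambda)/\int_0^\lambda\Delta(s)\,ds$ lies between $\mathbb M[1_{\{H^0>h+\Delta\}}]$ and $\mathbb M[1_{\{H^0>h\}}]$. Theorem 3.1 gives the expansion.

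*The orders.* The definition of $j$ gives
$$\lambda\sim\Gamma\int_0^{\Delta(\lambda)}\Pi(x)\,dx.\tag{A.1}$$
Thus $\lambda/\Delta\to\Gamma\Pi(0)$. This proves the lower bound and the criterion for $\Delta=O(\lambda)$. The strong Markov property, applied to the infimum, gives $1-\Pi(x+x')\ge(1-\Pi(x))(1-\Pi(x'))$. So $\Pi$ is subadditive, and $\Pi(x)\ge x\Pi(1)/2$ on $(0,1]$. By (A.1), $\Delta\le C\sqrt\lambda$.

Finally, suppose that there are no upward jumps. The Laplace exponent $\hat\Psi$ of the Esscher transform also satisfies $\hat\Psi(s)\sim ks^\alpha$. Let $s_0>0$ solve $\hat\Psi(s_0)=\hat\rho$. By [4, Chapter VII],
$$\int e^{-sx}\,\Pi(dx)=\frac{\hat\rho\,(s-s_0)}{s_0(\hat\Psi(s)-\hat\rho)}\sim\frac{\hat\rho}{s_0k}\,s^{1-\alpha}\qquad(s\to\infty).$$
Karamata's Tauberian theorem [5, Section 1.7] gives $\Pi(x)\asymp x^{\alpha-1}$ near zero. Now (A.1) gives $\Delta\asymp\lambda^{1/\alpha}$. ∎

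## Appendix B Proof of Proposition 3.5

Let $\mathbf Y$ denote the diffusion. By the strong Markov property, $A_S(x)=A(\mathbf Y_S,x)$ for a deterministic function $A$. It suffices to prove that $A(z,x)/x$ converges as $x\downarrow0$, uniformly in $z$, to a bounded, continuous, strictly positive function.

*Step 1: a Bessel representation.* Change time so that $\xi$ has unit volatility. Split the noise into its component along $\xi$ and the orthogonal part, and remove the drift of $\xi$ by Girsanov's theorem. Since $\sigma\ge1/L$, all coefficients remain bounded and Lipschitz. By uniqueness in law, we may work with
$$d\mathbf Y=\alpha_0(\mathbf Y)\,ds+\alpha_1(\mathbf Y)\,dB+\alpha_2(\mathbf Y)\,dW',\qquad \xi=\xi_0+B,$$
where $B$ and $W'$ are independent Brownian motions. With $T$ the time at which $B$ reaches $x$,
$$A(z,x)=\int_0^\infty\mathbb E[\Xi_s1_{\{s<T\}}]\,ds,$$
$$\Xi_s=\exp\Big(\int_0^s\alpha_3(\mathbf Y)\,dB-\int_0^s\alpha_4(\mathbf Y)\,dv\Big)\frac{U'(\xi_s\vee\underline a)}{U'(\xi_0\vee\underline a)\,\sigma^2(\mathbf Y_s)} .$$
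The exponential is the product of the Girsanov density and the discount factor. All the $\alpha_i$ are bounded and Lipschitz.

Under the measure with density $(x-B_{s\wedge T})/x$, the process $R^x=x-B$ is a three-dimensional Bessel process [18, Chapters VI and XI]. That is,
$$R^x=x+B'+V^x,\qquad V^x_s=\int_0^s\frac{dv}{R^x_v},$$
where $B'$ is a Brownian motion independent of $W'$. Writing $\mathbb E^\uparrow$ for the new expectation, we have
$$x^{-1}\mathbb E[\Xi_s1_{\{s<T\}}]=\mathbb E^\uparrow[\Xi^{z,x}_s/R_s^x]=:k_s(z,x).$$
The right side also makes sense for $x=0$.

*Step 2: coupling.* Use the same $B'$ and $W'$ for all $z$ and all $x\in[0,1]$. By comparison, $R^0\le R^x$. Hence $V^0-V^x=x-(R^x-R^0)$ is nondecreasing and bounded by $x$. The equations for $\mathbf Y^{z,x}$ and $\mathbf Y^{z',0}$ thus differ only in the starting point and by a term of total variation at most $Cx$.

Apply Gronwall's lemma with the clock $s+V_s^0$, stopped when this clock reaches a fixed level. It shows that $\mathbf Y^{z,x}-\mathbf Y^{z',0}\to0$ in probability, locally uniformly in time, as $x+|z-z'|\to0$. The convergence is uniform in $z$. Since $\ln U'$ is Lipschitz, the same holds for $\ln\Xi^{z,x}-\ln\Xi^{z',0}$.

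The variable $V^0_s=R^0_s-B'_s$ has Gaussian tails. So $\Xi^{z,x}_s$ is bounded in every $L^p$, uniformly in $z$, $x$ and bounded $s$. Also $1/R^x_s\uparrow1/R_s^0$, and $\|1/R^0_s\|_{L^2}=s^{-1/2}$. For each $s_1<\infty$, the Cauchy–Schwarz inequality therefore shows that $\int_0^{s_1}k_s(z,x)\,ds$ is bounded and that
$$\int_0^{s_1}|k_s(z,x)-k_s(z',0)|\,ds\to0\quad\text{uniformly as }x+|z-z'|\to0 .$$

*Step 3: the tail.* For $x>0$, the bound (2.1) gives $\int_s^\infty k_v\,dv\le Ck_s$. Step 2 shows that $k_1$ is bounded. Hence
$$\int_s^\infty k_v(z,x)\,dv\le Ce^{-s/C}\qquad\text{for }s\ge1,$$
uniformly in $z$ and $x$. By Fatou's lemma this also holds for $x=0$. It follows that $A(z,x)/x$ converges uniformly to $\int_0^\infty k_s(z,0)\,ds$, which is bounded, continuous and strictly positive. ∎
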